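# On the convergence and divergence of the Sobolev gradient method for the coupled complex boundary formulation of the Bernoulli problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rabago (2022) proposed to solve the exterior Bernoulli problem by minimizing the imaginary part of a complex Robin state with a Sobolev gradient method, and left open whether the resulting domains converge. We answer this question near every nondegenerate solution, in every dimension. From nearby analytic shapes, both the gradient flow and the iteration with its adaptive step size converge, without penalization or projection. The error after $k$ steps is $O(\exp(-ck^{1/5}))$. The exponent is sharp, and for the flow we also find the sharp constant. Smoothness cannot replace analyticity. For an open dense set of nearby smooth shapes, the iterates leave a fixed Sobolev neighborhood of the solution. On an open set of shapes accumulating at the solution, the flow exists if and only if the initial shape is analytic. The Kohn–Vogelius method has the same instabilities, but converges geometrically from analytic shapes.

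## 1 Introduction

Let $A\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz open set with boundary $\Gamma$, and let $\lambda<0$. The exterior Bernoulli problem asks for a bounded domain $B\supset\overline A$, with boundary $\Sigma$, such that
$$
-\Delta u=0\ \text{in }\Omega,\qquad u=1\ \text{on }\Gamma,\qquad u=0\ \text{ and }\ \partial_{\mathbf n}u=\lambda\ \text{on }\Sigma \tag{1.1}
$$
is solvable in $\Omega=B\setminus\overline A$.

Shape optimization methods solve well-posed problems on a trial domain and move $\Sigma$ so as to reduce a misfit. In [19], Rabago constructed such a misfit from the *coupled complex boundary method* (CCBM) of Cheng et al. [5]. He computed its shape gradient, showed that its shape Hessian at a solution is compact, and minimized it numerically by a Sobolev gradient method. He also introduced the corresponding evolving boundary problem and left its convergence for future work.

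The convergence results known to us concern other situations. Cardaliaguet and Ley [3] treat Hele-Shaw type flows which obey an inclusion principle. Dambrine, Geiersbach and Harbrecht [6] prove convergence of a stochastic gradient method for the Dirichlet energy, within a compact class of convex planar shapes on which the Hessian is $H^{1/2}$-coercive. For Dirichlet state equations, Deckelnick, Herbert and Hinze [7] show that the shape derivative tends to zero along $W^{1,\infty}$ steepest descent. They obtain a convergent subsequence of planar shapes under an a priori bound. Well-posedness has been proved for a penalized Kohn–Vogelius flow by Plotnikov and Sokołowski [17], and for a simplified descent flow over short times by Rabago and Kimura [20]. The theory of the nonlinear Landweber iteration [11] allows a compact Hessian, but requires an iteration which acts in one Hilbert space. In CCBM the Hessian is compact and, in addition, every step loses a derivative.

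In this paper we determine how the unmodified method behaves near a nondegenerate solution.

* From analytic shapes the flow and the iteration converge, at a sharp stretched exponential rate (Theorem 4.1).
* From generic smooth shapes the iteration leaves a fixed neighborhood of the solution (Theorem 5.1).
* If the coefficient of the curvature in the shape gradient is negative, the flow exists only for analytic shapes (Theorem 5.3).

Several of our tools are borrowed. Spending analyticity radius against decay in time is a device from fluid mechanics, see Chemin [4]. Time-dependent exponential weights go back to Foias and Temam [9], and Theorem 5.3 is analogous to Lebeau's regularity theorem for vortex sheets [15]. Our linear estimates follow ideas of Agmon [1] and Jaffard [13].

Section 2 describes the method. Section 3 studies the shape gradient and the shape Hessian in analytic classes. Convergence is proved in Section 4 and instability in Section 5. Section 6 treats the Kohn–Vogelius method, and Section 7 concludes. Two linear lemmas are proved in the Appendix.

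## 2 The Sobolev gradient method in the CCBM setting

We first recall the method and fix our assumptions. We then explain where the difficulty lies.

### 2.1 Formulation and notations

The state $u=u_1+iu_2$ and the adjoint state $p=p_1+ip_2$ solve
$$
\begin{aligned}
-\Delta u&=0\ \text{in }\Omega,& u&=1\ \text{on }\Gamma,& \partial_{\mathbf n}u+iu&=\lambda\ \text{on }\Sigma,\\
-\Delta p&=u_2\ \text{in }\Omega,& p&=0\ \text{on }\Gamma,& \partial_{\mathbf n}p-ip&=0\ \text{on }\Sigma .
\end{aligned}\tag{2.1}
$$
The cost $J(\Omega)=\frac12\int_\Omega u_2^2$ vanishes exactly at the solutions of (1.1). Put $\kappa=\operatorname{div}_\Sigma\mathbf n$. The shape gradient found in [19, Section 3.3] can be written as $G=a\kappa+b$, where
$$
a=\operatorname{Im}[(\lambda-iu)\bar p],\qquad 
b=\tfrac12u_2^2-\operatorname{Im}(\nabla_\Sigma u\cdot\nabla_\Sigma\bar p)-\operatorname{Re}[(\lambda-iu)\bar p].\tag{2.2}
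$$
The descent field is the negative $H^1(\Omega)^d$-gradient of $J$, that is,
$$
-\Delta V+V=0\ \text{in }\Omega,\qquad V=0\ \text{on }\Gamma,\qquad \partial_{\mathbf n}V=-G\mathbf n\ \text{on }\Sigma. \tag{2.3}
$$
Fix $\mu\in(0,4)$ and $\underline t>0$. A *run* is a sequence of surfaces with
$$
\Sigma^{k+1}=(\mathrm{id}+t_kV^k)\Sigma^k,\qquad 
\underline t\le t_k\le \mu\,\frac{J(\Omega^k)}{\|V^k\|^2_{H^1(\Omega^k)}} .\tag{2.4}
$$
A run which reaches a solution stays there. The upper bound is the step formula of [19], read with the norm that defines $V$. It is a step of Polyak type [18], and the values of $\mu$ reported in [19] are at most $2$. Condition (2.4) allows the full step, as well as any backtracking that does not go below $\underline t$. The *flow* is the motion of $\Sigma$ with normal speed $V\cdot\mathbf n$.

Throughout, $\Omega^*$ is a connected solution of (1.1) whose free boundary $M=\Sigma^*$ is connected and of class $C^{2,\alpha}$. Then $M$ is real analytic [14]. Let $\nu$ be its outer normal, $S=\nabla_M\nu$, and $\kappa^*=\operatorname{tr}S$. Let $\mathcal Ef$ be the harmonic function in $\Omega^*$ equal to $f$ on $M$ and to $0$ on $\Gamma$. Put $\Lambda f=\partial_\nu\mathcal Ef$. We assume that the linearization of (1.1) is nondegenerate:
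$$
L:=\Lambda+\kappa^*\quad\text{is injective.}\tag{N}
$$

**Remark 1.** Since $\Lambda$ is positive definite, (N) holds whenever $\kappa^*\ge0$. In particular it holds if $A$ is convex, because $M$ is then convex [12].

Nearby surfaces are graphs $\Sigma_h=\{y+h(y)\nu(y):y\in M\}$, and we regard functions on $\Sigma_h$ as functions on $M$. We write $\Sigma^k=\Sigma_{h_k}$. Let $N(h)$ be the Neumann-to-Dirichlet map of problem (2.3). The trace of $V$ is then $v(h)=-N(h)(G\mathbf n)$, and the flow reads
$$
\partial_th=F(h):=v(h)\cdot\mathbf m(h),\qquad 
\mathbf m(h)=\nu-(I+hS)^{-1}\nabla_Mh=\frac{\mathbf n}{\nu\cdot\mathbf n}. \tag{2.5}
$$

**Notations.** Let $D=(1-\Delta_M)^{1/2}$, and let $(\cdot,\cdot)$ be the product of $L^2(M)$. We set
$$
\|f\|_r=\|D^rf\|_{L^2},\qquad \|f\|_{\sigma,r}=\|e^{\sigma D}f\|_r,
$$
and denote the corresponding spaces by $H^r$ and $E^r_\sigma$. We also use the truncated weights
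$$
\omega(\xi)=\min(\sigma\xi,n),\qquad 0\le\sigma\le\sigma_1,\quad n\in\mathbb N\cup\{\infty\},
$$
with norms $\|f\|_{\omega,r}=\|e^{\omega(D)}f\|_r$ and spaces $E_\omega^r$. The number $\sigma_1\in(0,1]$ will be decreased finitely many times. Constants are independent of $\omega$ unless a radius has been fixed. Lastly, we put $s=3d+11$.

### 2.2 Motivations

Formally, and up to a transport term, (2.5) behaves like
$$
\partial_th\approx-\tfrac{\lambda^2}{2}D^{-4}h-a\,Dh,\qquad a\approx\tfrac{\lambda^2}{2}D^{-4}h .
$$
The linear term hardly damps high frequencies. The quadratic term amplifies them wherever $a<0$, however small $h$ is. The usual principle of linearized stability therefore does not apply. On the other hand, this amplification only consumes analyticity radius, at a speed of about $|a|$. If $a$ is small and integrable in time, a positive radius survives. This formal picture guides the proofs but is not used in them.

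## 3 Shape derivatives in analytic classes

This section shows that the descent field depends holomorphically on $h$. It also shows that the preconditioned Hessian is diagonal in a norm equivalent to that of $E_\sigma^r$.

### 3.1 Some elements of analytic calculus

We use the following theorem of Boutet de Monvel [2]; see [21] for a proof. *For all small $\sigma>0$, analytic continuation is an isomorphism from $E^r_\sigma$ onto the holomorphic functions on the Grauert tube of radius $\sigma$ about $M$ whose boundary values lie in $H^{r+(d-2)/4}$.* In particular, $\bigcup_{\sigma>0}E_\sigma^r$ is the space of real analytic functions. For $d=2$ this is elementary Fourier analysis.

**Lemma 3.1.** *If $r\ge d-1$ and $0\le r'\le r$, then $\|fg\|_{\omega,r'}\le C\|f\|_{\omega,r}\|g\|_{\omega,r'}$.*

*Proof.* First let $n=\infty$. For $\sigma=0$ this is Sobolev multiplication on $M$. For $\sigma=\sigma_1$ it is Sobolev multiplication on the boundary of the tube, which has dimension $2d-3$. Bilinear complex interpolation of weighted $\ell^2$ spaces gives the intermediate values of $\sigma$.

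For finite $n$, split $f=f_1+f_2$ and $g=g_1+g_2$ into frequencies below and above $n/\sigma$. The claim follows from
$$
\|fg\|_{\omega,r'}\le\|f_1g_1\|_{\sigma,r'}+e^n\|f_2g+f_1g_2\|_{r'}.\qquad\square
$$

Let $P_j$, $j\ge1$, be the spectral projector of $D$ for $(j-1,j]$. We write $T\in\mathrm{Op}^m$ if, for some $C,\rho>0$,
$$
\|P_jTP_l\|_{L^2\to L^2}\le C\,l^me^{-\rho|j-l|}.
$$
Let $\mathrm{Lip}_\ell$ be the set of real $\ell$-Lipschitz functions on $[0,\infty)$ which vanish at $0$. For such a function $\phi$, put $T_\phi=e^{\phi(D)}Te^{-\phi(D)}$.

**Lemma 3.2.**

*(a) Orders add under composition. The maps $T\mapsto T^*$ and $T\mapsto[D,T]$ preserve $\mathrm{Op}^m$.*

*(b) If $T\in\mathrm{Op}^m$, $\phi\in\mathrm{Lip}_\ell$ and $\ell\le\rho/2$, then $\|T_\phi-T\|_{H^{r+m}\to H^r}\le C_r\ell$ for all $r$. In particular, $T:E_\omega^{r+m}\to E_\omega^r$ is bounded if $\sigma\le\rho/2$.*

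*(c) We have $T\in\mathrm{Op}^m$ if, for some $r$ and $\ell>0$, the operators $T_\phi:H^{r+m}\to H^r$ are uniformly bounded for bounded $\phi\in\mathrm{Lip}_\ell$. The same holds if $T$ and $T^*$ are bounded from $E^{r+m}_\sigma$ to $E^r_\sigma$ for some $r$ and $\sigma>0$.*

*(d) If $T\in\mathrm{Op}^m$ is invertible from $H^m$ to $L^2$, then $T^{-1}\in\mathrm{Op}^{-m}$.*

*(e) Multiplication by an analytic function belongs to $\mathrm{Op}^0$. The components $Z_1,\dots,Z_d$ of $\nabla_M$ belong to $\mathrm{Op}^1$.*

*Proof.* Powers of $j/l$ are absorbed by decreasing $\rho$. Part (a) follows by multiplying blocks and using $\|(D-j)P_j\|\le1$.

For (b), note that $e^{\pm\phi(D)}P_j=e^{\pm\phi(j)}(1+O(\ell))P_j$. The blocks of $T_\phi-T$ are therefore bounded by $C\ell(1+|j-l|)l^me^{-\rho|j-l|/2}$, and Schur's test applies.

For the first criterion in (c), take truncations of $\pm\ell\xi$. For the second, the bound on $T$ controls the blocks with $j\ge l$, and the bound on $T^*$ controls the others. Part (d) follows from (b), a Neumann series and (c).

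Finally, (e) follows from Lemma 3.1, (a), (c) and the identity $2Z_i=-[D^2,y_i]-(\Delta_My_i)$. $\square$

Since $D^2=1-\sum Z_i^2$, the norm $\|f\|_{\omega,r}$ is equivalent to $\|f\|_{\omega,r-1}+\|\nabla_Mf\|_{\omega,r-1}$. The Leibniz rule thus gives, for $r\ge d$,
$$
\|fg\|_{\omega,r}\le C\big(\|f\|_{\omega,r}\|g\|_{\omega,r-1}+\|f\|_{\omega,r-1}\|g\|_{\omega,r}\big).\tag{3.1}
$$

### 3.2 Holomorphic dependence on the shape

**Proposition 3.3.** *Let $r\ge d+1$. There is $\varepsilon_0>0$ such that the following functions of $h$ extend holomorphically to the complex ball $\|h\|_{\omega,r}<\varepsilon_0$, with bounds independent of $\omega$:*
$$
J,\ \|V\|_{H^1}^2\in\mathbb C,\qquad a,\mathbf n,v,F\in E_\omega^{r-1},\qquad b\in E^{r-3/2}_\omega,\qquad N(h)\in\mathscr L(E_\omega^{r-3/2},E_\omega^{r-1/2}).
$$
*Moreover, $\kappa=\mathsf K(h):\nabla_M^2h+\mathsf k(h)$, where $\mathsf K$ and $\mathsf k$ are bounded and holomorphic with values in $E_\omega^{r-1}$.*

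The proof needs a weighted elliptic estimate. Let $\mathcal C=\{y+z\nu(y):-z_0<z<0\}$ be a thin collar. Choose smooth cutoffs $\chi(z),\theta(z)\in[0,1]$ such that $\chi=0$ near $-z_0$, $\theta=1$ near $0$, and $\chi=1$ on $\operatorname{supp}\theta$. Put $W=W_\phi=e^{\chi(z)\phi(D)}$ in $\mathcal C$, and $W=1$ elsewhere. On $\mathbf V=\{w\in H^1(\Omega^*;\mathbb C):w|_\Gamma=0\}$ we consider the coercive forms
$$
\mathfrak a(w,\varphi)=\int_{\Omega^*}(\nabla w\cdot\nabla\bar\varphi+c_0w\bar\varphi)+c_1\int_Mw\bar\varphi,\qquad c_0\in\{0,1\},\quad c_1\in\{0,\pm i\}.
$$

**Lemma 3.4.** *There is $\ell_0>0$ with the following property. Let $\phi\in\mathrm{Lip}_{\ell_0}$, $f,\mathbf f\in L^2(\Omega^*)$ and $g\in H^{-1/2}$. Suppose that $w\in\mathbf V$ satisfies*
$$
\mathfrak a(w,\varphi)=\int_{\Omega^*}(f\bar\varphi+\mathbf f\cdot\nabla\bar\varphi)+\int_Mg\bar\varphi\qquad\text{for all }\varphi\in\mathbf V .
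$$
*Then the quantity $[w]_\phi=\|Ww\|_{L^2}+\|W\nabla w\|_{L^2}+\|DWw\|_{L^2(\mathcal C)}+\|e^{\phi(D)}w|_M\|_{1/2}$ satisfies*
$$
[w]_\phi\le C\big(\|f\|_{L^2(\Omega^*\setminus\mathcal C)}+\|D^{-1}Wf\|_{L^2(\mathcal C)}+\|W\mathbf f\|_{L^2}+\|e^{\phi(D)}g\|_{-1/2}\big).
$$

The lemma is proved in Appendix A.1.

*Proof of Proposition 3.3.* We pull back by $x\mapsto x+\theta(z)h(y)\nu(y)$ and denote the Jacobian matrix of this map by $\mathsf F$. The matrix $\mathsf F-I$ is linear in $h$ and supported in $\{\chi=1\}$. It is $O(\|h\|_{\omega,r})$ in $L^\infty_zE_\omega^{r-1}$, which is a Banach algebra by Lemma 3.1. Hence the coefficients
$$
I_h=\det\mathsf F,\qquad A_h=I_h\mathsf F^{-1}\mathsf F^{-\top},\qquad B_h=I_h|\mathsf F^{-\top}\nu|
$$
of the transported forms are convergent power series in $h$. The same holds for $\mathbf n$, $\mathbf m$ and the coefficients of $\nabla_\Sigma=(I-\mathbf n\otimes\mathbf n)\mathsf F^{-\top}\nabla_M$. The chain rule gives the assertion on $\kappa$.

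Let $\frac12\le r'\le r-1$ and $\phi=\omega+r'\log(1+\ell_0\xi/(2r'))$. If $\sigma_1\le\ell_0/2$, then $\phi\in\mathrm{Lip}_{\ell_0}$. Also $e^{\phi(\xi)}$ is comparable to $e^{\omega(\xi)}\xi^{r'}$ for $\xi\ge1$. In each transported problem, move the terms containing $A_h-I$, $I_h-1$ and $B_h-1$ to the right-hand side. By Lemma 3.1, they contribute at most $C\|h\|_{\omega,r}[w]_\phi$ in Lemma 3.4. A Neumann series shows that the solution operators are bounded and holomorphic in $h$. This applies in particular to $N(h):E_\omega^{r'-1/2}\to E_\omega^{r'+1/2}$.

Apply this with $r'=r-1$, first to $u-1$ and then to $p$. We continue $\bar u$ and $\bar p$ holomorphically as the solutions of (2.1) with $i$ replaced by $-i$, and we put $u_2=(u-\bar u)/(2i)$. All four traces lie in $E^{r-1/2}_\omega$. Formula (2.2) now gives the assertions on $a$ and $b$, and shows that $G\in E_\omega^{r-2}$. The choice $r'=r-\frac32$ gives those on $v$ and $F$. Finally, $J=\frac12\int_{\Omega^*} I_hu_2^2$ and $\|V\|_{H^1}^2=-\int_MB_hG\,\mathbf n\cdot v$. $\square$

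### 3.3 The preconditioned shape Hessian at the critical shape

Put $R=(1+\Lambda^2)^{-1}$, $K=\mathcal E^*\mathcal E$ and $\mathcal N=\sum_i\nu_iN(0)\nu_i$. The adjoint of $\mathcal E$ is taken between $L^2$ spaces.

At $h=0$ we have $p=0$, $u_2=0$ and $u|_M=0$. By [19, Section 4.2], the shape derivative $u'$ is harmonic, vanishes on $\Gamma$, and satisfies $(\Lambda+i)u'=\lambda(\kappa^*-i)h$ on $M$. Therefore
$$
u_2'=-\lambda\mathcal ERLh,\qquad p'|_M=(\Lambda-i)^{-1}\mathcal E^*u_2'=-\lambda(\Lambda+i)RKRLh .
$$
By (2.2), $a'=-\lambda p_2'$ and $b'=-\lambda p_1'$. It follows that
$$
a'(0)=\lambda^2RKRL,\qquad G'(0)=H:=\lambda^2LRKRL,\qquad F'(0)=\nu\cdot v'(0)=-\mathcal A,
$$
where $\mathcal A=\mathcal NH$. With $\langle f,g\rangle=(\mathcal N^{-1}f,g)$, Taylor's formula gives
$$
J=\tfrac12\langle\mathcal Ah,h\rangle+O(\|h\|_{d+1}^3),\qquad 
\|V\|_{H^1}^2=\langle\mathcal Ah,\mathcal Ah\rangle+O(\|h\|_{d+1}^3).\tag{3.2}
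$$

**Proposition 3.5.** *The operator $a'(0):H^{r-4}\to H^r$ is invertible for every $r$, and $\mathcal A\in\mathrm{Op}^{-4}$. The space $(H^{1/2},\langle\cdot,\cdot\rangle)$ has a real orthonormal basis $(\psi_j)$ with*
$$
\mathcal A\psi_j=\alpha_j\psi_j,\qquad \alpha_j=\tfrac12\lambda^2\beta_j^{-4},\qquad 0<\beta_1\le\beta_2\le\dots\to\infty .
$$
*Put $\hat h_j=\langle h,\psi_j\rangle$. For each $r\in\mathbb R$, uniformly for $0\le\sigma\le\sigma_1$,*
$$
\|h\|_{\sigma,r}^2\asymp\sum_j\beta_j^{2r-1}e^{2\sigma\beta_j}|\hat h_j|^2 .\tag{3.3}
$$

We write $T\simeq cD^m$ if $T-cD^m\in\mathrm{Op}^{m-1}$. The proposition relies on the next lemma, which is proved in Appendix A.2.

**Lemma 3.6.** *We have $\Lambda^{-1}\simeq D^{-1}$, $N(0)\simeq D^{-1}$ and $\Lambda^{-1}K\Lambda^{-1}\simeq\frac12D^{-3}$.*

*Proof of Proposition 3.5.* An operator $T\simeq cD^m$ with $c\ne0$ is Fredholm of index zero, and its null space consists of smooth functions. If it is injective, Lemma 3.2 gives $T^{-1}\simeq c^{-1}D^{-m}$. Also $[D^{-1},\nu_i]\in\mathrm{Op}^{-2}$. Hence
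$$
L\simeq D,\qquad R\simeq D^{-2},\qquad K\simeq\tfrac12D^{-1},\qquad \mathcal N\simeq D^{-1}.
$$
The first operator is injective by (N), and the other three are positive definite. This proves the first assertions. It also shows that $\langle\cdot,\cdot\rangle$ is an equivalent product on $H^{1/2}$, for which $\mathcal A$ is compact, self-adjoint and positive. Moreover,
$$
\mathcal B:=\tfrac12\lambda^2\mathcal A^{-1}=D^4+T,\qquad T\in\mathrm{Op}^3 .
$$

It remains to prove (3.3). Operator norms below are taken on $H^{1/2}$. Let $\Pi_l$ be the $\langle\cdot,\cdot\rangle$-orthogonal projector onto the span of the $\psi_j$ with $l-1<\beta_j\le l$. Then $\|(\mathcal B-l^4)\Pi_l\|\le Cl^3$. For small $\rho>0$ and $0\le t\le1$, let $\phi=\min(\rho|\xi-l|,n)$ and $U_t=e^{t\phi(D)}\Pi_l$. We have
$$
(D^4-l^4)U_t=U_t(\mathcal B-l^4)\Pi_l-T_{t\phi}U_t .
$$
Since $|\xi^4-l^4|\ge|\xi-l|\max(\xi,l)^3$, Lemma 3.2(b) yields $\|(D-l)U_t\|\le C\|U_t\|$. Thus $\|\partial_tU_t\|=\|\phi(D)U_t\|\le C\|U_t\|$. By Gronwall's lemma, $\|U_1\|\le C$, uniformly in $l$ and $n$. Hence
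$$
\|P_j\Pi_l\|\le Ce^{-\rho|j-l|}.
$$
Next, $\langle\Pi_lP_jf,g\rangle=(f,P_j\mathcal N^{-1}\Pi_lg)$ and $\mathcal N^{-1}\in\mathrm{Op}^1$. So $\Pi_lP_j$ obeys the same bound, with a smaller $\rho$. For $\sigma_1\le\rho/2$, Schur's test shows that the decompositions $(P_l)$ and $(\Pi_l)$, with weights $l^{r-1/2}e^{\sigma l}$, define equivalent norms. This is (3.3). $\square$

## 4 Convergence analysis

We now prove our main result. Put
$$
\Theta(\sigma,t)=\tfrac54\,(2\lambda^2\sigma^4t)^{1/5},\qquad t_*=\frac{\mu}{4\alpha_1},\qquad \tau=\frac{(4-\mu)\,\underline t}{8}.
$$
From now on we assume that $\underline t\le t_*$.

**Theorem 4.1 (Convergence with a sharp rate).** *Let $0<\sigma'<\sigma\le\sigma_1$ and $\sigma''=(\sigma-\sigma')/4$. There are $\varepsilon,C>0$ such that the following statements hold for real initial data with $\|h_0\|_{\sigma,s}\le\varepsilon$.*

*(i) The flow (2.5) has a global solution. It is unique among solutions which are continuous in $E^s_\varrho$ for some $\varrho>0$, and*
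$$
\|h(t)\|_{\sigma'',s}\le Ce^{-\Theta(\sigma',t)}\|h_0\|_{\sigma,s}.
$$

*(ii) The iteration (2.4) is well defined for all $k$, and every step in $[\underline t,t_*]$ is allowed. Every run satisfies*
$$
\|h_k\|_{\sigma'',s}\le Ce^{-\Theta(\sigma',k\tau)}\|h_0\|_{\sigma,s}.
$$

*(iii) Along a sequence of integers $k\to\infty$, there are data in this ball, depending on $k$, for which the flow satisfies*
$$
\|h(k)\|_{L^2}\ge e^{-(1+o(1))\Theta(\sigma,k)}.
$$
*The same holds for the iterates with a constant step $\bar t\in[\underline t,t_*]$, with $\Theta(\sigma,k\bar t)$ in place of $\Theta(\sigma,k)$.*

Thus the exponent $1/5$ is optimal in (i) and (ii). For the flow the constant in $\Theta$ is also optimal, and it does not depend on the geometry.

We need three lemmas. Let $|h|_\sigma^2$ denote the right side of (3.3) with $r=s$. The minimum of $\delta\beta+\frac12\lambda^2t\beta^{-4}$ over $\beta>0$ equals $\Theta(\delta,t)$. Hence
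$$
|e^{-t\mathcal A}h|_{\sigma-\delta}\le e^{-\Theta(\delta,t)}|h|_\sigma .\tag{4.1}
$$
We also use the bound $\|f\|_{\sigma-\delta,r+m}\le C\delta^{-m}\|f\|_{\sigma,r}$ for $m\ge0$.

We recall the abstract Cauchy–Kovalevskaya theorem [16]. *Let $(X_\varrho)_{0<\varrho<\varrho_0}$ be a scale of Banach spaces whose norms increase with $\varrho$. Let $f(t,\cdot)$ depend continuously on $t$ and map the unit ball of $X_\varrho$ into $X_{\varrho'}$ for $\varrho'<\varrho$, with bound and Lipschitz constant $C_0/(\varrho-\varrho')$. Then $Y'=f(t,Y)$, $Y(0)=0$, has a unique solution with $\|Y(t)\|_\varrho<1$ for $t<c(\varrho_0-\varrho)/C_0$.*

**Lemma 4.2.** *Let $T$ be uniformly bounded on $E^r_\sigma$ for $0\le\sigma\le\sigma_1$. For the same $\sigma$, let $Q$ be holomorphic on a ball of fixed radius in $E^r_\sigma$, with $\|Q(U)\|_{\sigma,r-1}\le C\|U\|_{\sigma,r}^2$. Suppose that $0<\delta\le\sigma$ and $\epsilon:=\|U_0\|_{\sigma,r}\le c\delta$. Then $U'=TU+Q(U)$, $U(0)=U_0$, has a solution on $[0,1]$, and*
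$$
\|U(t)-e^{tT}U_0\|_{\sigma-\delta,r}\le C\epsilon^2/\delta .
$$

*Proof.* Write $U=e^{tT}(U_0+\epsilon Y)$. By Cauchy's estimates, the equation for $Y$ satisfies the hypotheses above with $C_0=C\epsilon$. Hence $\|U(t)\|_{\sigma-\delta/2,r}\le C\epsilon$ on $[0,1]$. Inserting this in Duhamel's formula gives the estimate. $\square$

The steps in (2.4) need not be bounded, so $1-t\mathcal A$ need not be a contraction. Nevertheless, it decreases every norm $|\cdot|_\sigma$ of the particular $h$ which determines $t$.

**Lemma 4.3.** *There is $\varepsilon_1>0$ such that, for real $h$ with $0<\|h\|_s\le\varepsilon_1$, we have $a\not\equiv0$, $V\ne0$ and $\mu J/\|V\|_{H^1}^2\ge t_*$. If $t$ is allowed by (2.4), then for $0\le\sigma\le\sigma_1$ and $r\ge0$,*
$$
|(1-t\mathcal A)h|_\sigma\le|e^{-\tau\mathcal A}h|_\sigma,\qquad t\|h\|_{\sigma,r}\le C\|h\|_{\sigma,r+4}.\tag{4.2}
$$

*Proof.* Our choice of $s$ gives, by interpolation,
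$$
\|h\|_{d+1}^3\le\|h\|_{-4}^2\|h\|_s,\qquad \|h\|_{d+1}^2\le\|h\|_{-4}\|h\|_s .
$$
The second inequality and Proposition 3.5 imply $\|a\|_{L^2}\ge(c-C\varepsilon_1)\|h\|_{-4}>0$. By the first inequality and (3.3), the remainders in (3.2) are relative errors of size $O(\varepsilon_1)$. Hence $V\neq0$ and
$$
\frac{\mu J}{\|V\|_{H^1}^2}=\frac{\mu+O(\varepsilon_1)}{2\bar\alpha},\qquad 
\bar\alpha=\frac{\sum\alpha_j^2\hat h_j^2}{\sum\alpha_j\hat h_j^2}\le\alpha_1 .
$$
This proves the lower bound. It also gives $t\bar\alpha\le2-\eta$, where $\eta=1-\mu/4$.

Let $(w_j)$ be positive and nondecreasing. Since $(\alpha_j)$ is nonincreasing, Chebyshev's sum inequality for the masses $\alpha_j\hat h_j^2$ yields
$$
t\sum w_j\alpha_j^2\hat h_j^2\le t\bar\alpha\sum w_j\alpha_j\hat h_j^2\le(2-\eta)\sum w_j\alpha_j\hat h_j^2.\tag{4.3}
$$
Consequently,
$$
\sum w_j(1-t\alpha_j)^2\hat h_j^2\le\sum w_j(1-\eta t\alpha_j)\hat h_j^2\le\sum w_je^{-2\tau\alpha_j}\hat h_j^2 .
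$$
The choice $w_j=\beta_j^{2s-1}e^{2\sigma\beta_j}$ gives the first estimate in (4.2). The choice $w_j=\alpha_j^{-2}\beta_j^{2r-1}e^{2\sigma\beta_j}$ in (4.3) gives $t\|h\|_{\sigma,r}^2\le C\|h\|_{\sigma,r}\|h\|_{\sigma,r+4}$, which is the second. $\square$

**Lemma 4.4.** *Let $0<\delta\le\sigma\le\sigma_1$ and $|h|_\sigma\le c\delta^5$. Every step (2.4) from $\Sigma_h$ produces a graph $\Sigma_{h_+}$ with*
$$
|h_+-(1-t\mathcal A)h|_{\sigma-\delta}\le C\delta^{-10}|h|_\sigma^2 .\tag{4.4}
$$
*The flow starting at $h$ exists on $[0,1]$, and $h(t)-e^{-t\mathcal A}h$ obeys the same bound.*

*Proof.* For the flow, apply Lemma 4.2 with $T=-\mathcal A$ and $Q=F+\mathcal A$, using Proposition 3.3.

For the iteration, consider the following system for $U=(g,w):[0,1]\times M\to\mathbb R\times\mathbb R^d$:
$$
g'+\big((I+gS)^{-1}w\big)\cdot\nabla_Mg=\nu\cdot w,\qquad 
w'+\big((I+gS)^{-1}w\big)\cdot\nabla_Mw=0,
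$$
with $U(0)=(h,tv(h))$. Along its characteristics, $w$ is constant and the point $y+g\nu(y)$ moves with velocity $w$. The characteristics define diffeomorphisms of $M$. So $(\mathrm{id}+tV)\Sigma_h$ is the graph of $h_+=g(1)$.

The linear part of the system is $T(g,w)=(\nu\cdot w,0)$. The rest satisfies the hypotheses of Lemma 4.2 with $r=s-1$. By (4.2),
$$
t|h|_{\sigma-\delta/3}\le C\delta^{-4}|h|_\sigma,\qquad\text{and hence}\qquad\|U(0)\|_{\sigma-\delta/3,s-1}\le C\delta^{-4}|h|_\sigma .
$$
Lemma 4.2 now gives
$$
\|h_+-h-t\nu\cdot v\|_{\sigma-2\delta/3,s-1}\le C\delta^{-9}|h|_\sigma^2 .
$$
In addition, $t\|\nu\cdot v+\mathcal Ah\|_{\sigma-\delta/3,s-1}\le Ct|h|_{\sigma-\delta/3}^2\le C\delta^{-4}|h|_\sigma^2$. We add these bounds and spend the last third of $\delta$ to regain one derivative. $\square$

*Proof of Theorem 4.1.* We treat (i) and (ii) together. For the flow, put $h_k=h(k)$ and replace $\tau$ by $1$. By (4.1), (4.2) and Lemma 4.4,
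$$
|h_{k+1}|_{\varrho-\delta}\le\exp\big(-\Theta(\delta,\tau)+C\delta^{-10}|h_k|_\varrho\big)\,|h_k|_\varrho\qquad\text{if }|h_k|_\varrho\le c\delta^5 .\tag{4.5}
$$
Let $\delta_k=(k+k_0)^{-9/8}$. Then $\Theta(\delta_k,\tau)$ is a constant multiple of $(k+k_0)^{-9/10}$. For large $k_0$ we therefore have
$$
\sum_{k\ge0}\delta_k\le\frac{\sigma-\sigma'}2,\qquad \delta_k^{6}\le c,\qquad \Theta(\delta_k,\tau)\ge C\delta_k+\frac{13}{k+k_0}.
$$
Choose $\varepsilon$ so small that $|h_0|_\sigma\le\delta_0^{11}$.

Fix $n\ge1$. For $k<n$, define
$$
\varrho_0=\sigma,\qquad \varrho_{k+1}=\varrho_k-\delta_k-\sigma'/n,
$$
and put $e_k=|h_k|_{\varrho_k}$. Note that $\varrho_n\ge2\sigma''$. If $e_k\le\delta_k^{11}$, then (4.5) applies and gives
$$
e_{k+1}\le\exp\big(-\Theta(\delta_k+\sigma'/n,\tau)+C\delta_k\big)\,e_k.\tag{4.6}
$$
In particular, $e_{k+1}\le e^{-13/(k+k_0)}\delta_k^{11}\le\delta_{k+1}^{11}$. By induction, (4.6) holds for all $k<n$. Multiplying these inequalities, we find
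$$
|h_n|_{2\sigma''}\le Ce^{-n\Theta(\sigma'/n,\tau)}|h_0|_\sigma=Ce^{-\Theta(\sigma',n\tau)}|h_0|_\sigma .
$$
Together with Lemma 4.3, this proves (ii). For (i), decrease $\varepsilon$ and apply Lemma 4.4 once more with $\delta=\sigma''$ to cover noninteger times. Uniqueness follows from the local uniqueness in the Cauchy–Kovalevskaya theorem.

We turn to (iii), where we put $\bar t=1$ for the flow. Let $\beta=\beta_j$ be large, and set
$$
h_0=c\,\beta^{1/2-s}e^{-\sigma\beta}\psi_j,\qquad k=\lfloor\sigma\beta^5/(2\lambda^2\bar t)\rfloor .
$$
For a small fixed $c$ we have $\|h_0\|_{\sigma,s}\le\varepsilon$. Also $|h_0|_{\sigma/4}=ce^{-3\sigma\beta/4}$. Parts (i) and (ii), with radii $\sigma/4$ and $\sigma/8$, give $|h_l|_{\sigma/32}\le Ce^{-3\sigma\beta/4}$ for all $l$. By Lemma 4.4, each step therefore differs from its linearization by $O(e^{-3\sigma\beta/2})$ in $H^s$. Hence
$$
\langle h_k,\psi_j\rangle=q^k\langle h_0,\psi_j\rangle+O(ke^{-3\sigma\beta/2}),
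$$
where $q=e^{-\alpha_j}$ for the flow and $q=1-\bar t\alpha_j$ for the iteration. In both cases $q^k=e^{-\sigma\beta/4+O(1)}$. It follows that $\|h_k\|_{L^2}\ge c'\beta^{-s}e^{-5\sigma\beta/4}$. Since $\Theta(\sigma,k\bar t)=\frac54\sigma\beta+O(1)$, this proves (iii). $\square$

## 5 Instability analysis

In this section we show that the analytic ball in Theorem 4.1 cannot be replaced by any $C^\infty$ neighborhood. We treat the iteration first and the flow afterwards.

### 5.1 Generic divergence of the iteration

Let $0<\|h\|_s\le\varepsilon_1$. By (4.2) and Proposition 3.3, every allowed step satisfies
$$
t\|v\|_{s-5}\le Ct\|h\|_{s-4}\le C\varepsilon_1 .
$$
After decreasing $\varepsilon_1$, the map $\mathrm{id}+tV$ is therefore a diffeomorphism from $\Sigma_h$ onto a graph $\Sigma_{h_+}$, with nearly parallel normals at corresponding points. If $h$ is smooth, so is $h_+$. If $h$ is analytic, then $\|h\|_{\sigma,s}<\varepsilon_0$ for some $\sigma>0$, so $a$, $v$ and $h_+$ are analytic.

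We give $\mathcal U=\{h\in C^\infty(M):\|h\|_s<\varepsilon_1\}$ the $C^\infty$ topology.

**Theorem 5.1.** *There is an open dense subset of $\mathcal U$ from which every run reaches an iterate with $\|h_k\|_s>\varepsilon_1$.*

The proof relies on the fact that a step, read backwards, gains a derivative. In the next lemma all bounds, and the radii of all neighborhoods, are uniform over the family.

**Lemma 5.2.** *Consider a family of steps $h\mapsto h_+$ between smooth functions with $\|h\|_s,\|h_+\|_s\le\varepsilon_1$ and bounded step sizes, together with points $x\in\Sigma_h$. Suppose that $|a|\ge c>0$ near $x$, and that $\Sigma_{h_+}$ is bounded in $C^{m,1/2}$ near $x+tV(x)$, where $m\ge3$. Then $\Sigma_h$ is bounded in $C^{m+1,1/2}$ near $x$.*

*Proof.* By Sobolev embedding, $\Sigma_h$ is bounded in $C^{3,1/2}$. Suppose that it is bounded in $C^{l,1/2}$ near $x$, where $3\le l\le m$. Local Schauder estimates [10] bound $u$ and $p$ in $C^{l,1/2}$. They then bound $a$, $b$ and $V$ in $C^{l-1,1/2}$.

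Define
$$
\zeta(y+z\nu(y))=z-h_+(y),\qquad \Phi=\mathrm{id}+tV,\qquad f=\zeta\circ\Phi,\qquad \mathbf q=(\nabla\zeta)\circ\Phi .
$$
Then $f=0$ on $\Sigma_h$. Since $\Delta V=V$,
$$
\Delta f=t\,\mathbf q\cdot V+\sum_i\big((\nabla^2\zeta)\circ\Phi\big)[\partial_i\Phi,\partial_i\Phi].
$$
The right side is bounded in $C^{l-2,1/2}$. The Schauder estimate for the Dirichlet problem therefore bounds $f$ in $C^{l,1/2}$. By (2.3),
$$
\partial_{\mathbf n}f=(\mathbf q\cdot\mathbf n)(1-tG)\quad\text{on }\Sigma_h .
$$
Here $\mathbf q\cdot\mathbf n\ge\frac12$ is bounded in $C^{l-1,1/2}$, and $t\ge\underline t$. So $G$, and hence $\kappa=(G-b)/a$, is bounded in $C^{l-1,1/2}$. The Schauder estimate for the prescribed mean curvature equation bounds $\Sigma_h$ in $C^{l+1,1/2}$ on a smaller neighborhood. Induction on $l$ finishes the proof. $\square$

*Proof of Theorem 5.1.* Call a run *confined* if it stays in the ball $\|h\|_s\le\varepsilon_1$. Let $\mathcal S_\infty\subset\mathcal U$ be the set of data admitting a confined run. Let $\mathcal S_n$ be the set of data admitting a confined run which reaches $0$ in at most $n$ steps. We must show that $\mathcal S_\infty$ is nowhere dense.

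*Step 1.* Let $n\ge1$, and let $g\in\mathcal U\setminus\mathcal S_{n-1}$ be analytic. Suppose that $g_j\in\mathcal S_\infty\setminus\mathcal S_{n-1}$ converge to $g$ in $H^s$. Suppose also that they have confined runs $(h_{j,k})_k$ for which $h_{j,n}$ is bounded in $C^{m,1/2}$, with $m\ge3$. We claim that a subsequence of $(g_j)$ is bounded in $C^{m+n}(O)$ for some nonempty open set $O\subset M$.

Along a subsequence, $h_{j,k}\to h_k$ in $H^{s-1}$ for $k\le n$, and $\|h_k\|_s\le\varepsilon_1$. Suppose that $h_0=g,\dots,h_k$ is the beginning of a run, with $k<n$. Then $h_k\ne0$, because $g\notin\mathcal S_{n-1}$. By Lemma 4.3, the upper bound in (2.4) is continuous at $h_k$. So a subsequence of the steps $t_{j,k}$ converges to an allowed step, which leads from $h_k$ to $h_{k+1}$. By induction, $h_0,\dots,h_n$ is the beginning of a run, and these functions are analytic.

For $k<n$, the function $a(h_k)$ is analytic and, by Lemma 4.3, not identically zero. Its zero set is nowhere dense because $M$ is connected. Hence some point of $\Sigma_g$ has an orbit which avoids these $n$ zero sets. For large $j$, Lemma 5.2 applies $n$ times along the corresponding orbit starting on $\Sigma_{g_j}$. This proves the claim.

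*Step 2.* Suppose that a set $\mathcal S$ is dense in a nonempty open subset of $\mathcal U$. We may take this subset to be a $C^{m_0}$ ball in $C^\infty(M)$, with $m_0\ge s$. Let $\mathcal Z$ be any nowhere dense set, and choose an analytic $g\notin\mathcal Z$ in the ball.

The functions $g+j^{-m_0-1}\cos(jy_1)$ converge to $g$ in $C^{m_0}$. Their $C^{m_0+2}(O)$ norms tend to infinity for every nonempty open $O$, because the coordinate $y_1$ is nowhere locally constant on $M$. By density, there are $g_j\in\mathcal S\setminus\mathcal Z$ with the same two properties.

*Step 3.* The set $\mathcal S_0=\{0\}$ is nowhere dense. Suppose that $\mathcal S_{n-1}$ is nowhere dense but $\mathcal S_n$ is not. Apply Step 2 with $\mathcal S=\mathcal S_n$ and $\mathcal Z=\mathcal S_{n-1}$. The resulting sequence contradicts Step 1, applied with $h_{j,n}=0$ and $m=m_0+2$. So every $\mathcal S_n$ is nowhere dense.

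Finally, suppose that $\mathcal S_\infty$ is dense in a $C^{m_0}$ ball. Apply Step 2 with $\mathcal S=\mathcal S_\infty$ and $\mathcal Z=\mathcal S_{m_0-1}$. This contradicts Step 1, applied with $n=m_0$ and $m=3$. $\square$

### 5.2 Nonexistence of the flow

Let $r=d+1$, and let $\varepsilon_0$ be the corresponding radius in Proposition 3.3.

**Theorem 5.3.** *Let $h_0\in H^{r+1}$ satisfy $\|h_0\|_r<\varepsilon_0/4$ and $a(h_0)<0$ on $M$. Then (2.5) has a solution*
$$
h\in C([0,t_0];H^{r+1})\cap C^1([0,t_0];H^r),\qquad h(0)=h_0,
$$
*for some $t_0>0$ if and only if $h_0$ is real analytic.*

**Remark 2.** The hypotheses define an open set. It contains $h_0=-\epsilon\,a'(0)^{-1}1$ for all small $\epsilon>0$, because then $a=-\epsilon+O(\epsilon^2)$. So every $C^\infty$ neighborhood of $\Sigma^*$ contains shapes from which the flow does not start. In these classes, the short-time persistence of regularity suggested in [19, Section 5.2] therefore fails.

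*Proof.* If $h_0$ is analytic, then $\|h_0\|_{\sigma,r}<\varepsilon_0/4$ for some $\sigma>0$. The Cauchy–Kovalevskaya theorem then gives a solution.

Conversely, suppose that a solution exists. Let $\eta>0$ be small, and let $g$ be a spectral truncation of $h_0$ with $\|h_0-g\|_r<\eta$. We only use weights $\omega$ whose slope is at most $\sigma$, where $\sigma>0$ is so small that
$$
\|g\|_{\sigma,r}<\varepsilon_0/4,\qquad\|g\|_{\sigma,r+1}\le2\|h_0\|_{r+1}.
$$
Let $h=g+e$ with $\|e\|_{\omega,r}\le2\eta$, and put $X=\|e\|_{\omega,r+1/2}$. Below, the constants in $O(\cdot)$ do not depend on $\eta$, $g$ or $\omega$.

We have $v=-N(h)\big((a\mathsf K:\nabla_M^2h+a\mathsf k+b)\mathbf n\big)$. Proposition 3.3 and Cauchy's estimates give, in $E_\omega^{r-1/2}$,
$$
v(h)=\mathcal Pe+O(\eta X+1),\qquad \mathbf m(h)=-(I+gS)^{-1}\nabla_Me+O(\eta X+1),
$$
where $\mathcal Pe=-N(g)\big(a(g)\mathbf n(g)\,\mathsf K(g):\nabla_M^2e\big)$. The differences $v(h)-v(g)$ and $\mathbf m(h)-\mathbf m(g)$ are $O(\eta)$ in $E_\omega^{r-1}$ and $O(X+1)$ in $E_\omega^{r-1/2}$. We estimate their product by (3.1) and obtain, in $E_\omega^{r-1/2}$,
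$$
F(h)=\mathcal Le+O(\eta X+1),\qquad \mathcal Le=\mathbf m(g)\cdot\mathcal Pe-v(g)\cdot(I+gS)^{-1}\nabla_Me .\tag{5.1}
$$

Let $|\xi|_g$ be the length of a covector in the metric of $\Sigma_g$. The operator $N(g)$ is a classical pseudodifferential operator with principal symbol $|\xi|_g^{-1}$. The operator $\mathsf K(g):\nabla_M^2$ has principal symbol $(\nu\cdot\mathbf n)|\xi|_g^2$. So the principal symbol of $\mathcal L$ has real part $-a(g)|\xi|_g\ge4c|\xi|$. For small $\eta$, the constant $c>0$ depends only on $h_0$.

Also, $N(g)^*=B_gN(g)B_g^{-1}$. Lemma 3.2(c) therefore gives $N(g)\in\mathrm{Op}^{-1}$, and so $\mathcal L\in\mathrm{Op}^1$. Let $(\cdot,\cdot)_{\omega,r}$ be the product of $E^r_\omega$. Gårding's inequality and Lemma 3.2(b), applied to $D^r\mathcal LD^{-r}$, yield
$$
(\mathcal Le,e)_{\omega,r}\ge(3c-C_g\sigma)X^2-C_g\|e\|_{\omega,r}^2 .
$$
We now fix $\eta$ small, then $g$, and then $\sigma$ small. By (5.1) and Young's inequality, there is $C_1$ such that
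$$
(F(h),e)_{\omega,r}\ge cX^2-C_1\qquad\text{whenever }\|e\|_{\omega,r}\le2\eta .\tag{5.2}
$$

Decrease $t_0$ so that $ct_0\le\sigma$, $2C_1t_0<\eta^2$ and $\|h(t_0)-g\|_r<\eta$. For finite $n$, put
$$
\omega_t(\xi)=\min(c(t_0-t)\xi,n),\qquad Y(t)=\|h(t)-g\|_{\omega_t,r}^2 .
$$
The function $Y$ is Lipschitz, and $Y(t_0)<\eta^2$. As long as $Y\le4\eta^2$, inequality (5.2) gives
$$
Y'\ge-2cX^2+2(F(h),e)_{\omega_t,r}\ge-2C_1 .
$$
Arguing backwards from $t_0$, we obtain $Y(0)\le2\eta^2$. Letting $n\to\infty$ shows that $h_0\in E^r_{ct_0}$. Thus $h_0$ is analytic. $\square$

## 6 Comparison with the Kohn–Vogelius method

In the experiments of [19], the Kohn–Vogelius method needs fewer iterations than CCBM. We now prove a corresponding difference in the rates.

Let $u_D$ and $u_N$ be harmonic in $\Omega$ and equal to $1$ on $\Gamma$, with $u_D=0$ and $\partial_{\mathbf n}u_N=\lambda$ on $\Sigma$. The Kohn–Vogelius cost [8] is
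$$
J_{KV}=\tfrac12\int_\Omega|\nabla(u_N-u_D)|^2=\tfrac12\int_\Omega|\nabla u_D|^2-\Big(\tfrac12\int_\Omega|\nabla u_N|^2-\lambda\int_\Sigma u_N\Big).
$$
Hadamard's formulas for these two energies give $G=a\kappa+b$, where now
$$
a=\lambda u_N,\qquad b=\tfrac12\big(\lambda^2-(\partial_{\mathbf n}u_D)^2-|\nabla_\Sigma u_N|^2\big).
$$

**Proposition 6.1.** *Use this $G$ in (2.3), and iterate with a sufficiently small constant step $t$. There is $q<1$ such that, for small $\sigma>0$ and sufficiently small $\|h_0\|_{\sigma,s}$,*
$$
\|h_k\|_{\sigma/2,s}\le Cq^k\|h_0\|_{\sigma,s}.
$$
*Theorem 5.1, Theorem 5.3 and the examples in Remark 2 remain valid for this method.*

*Proof.* Let $\Lambda(h)$ be the analogue of $\Lambda$ on $\Sigma_h$. Then $\partial_{\mathbf n}u_D=\lambda-\Lambda(h)u_N$. The proof of Proposition 3.3 applies to $u_N$ and $\Lambda(h)^{-1}$, and a Neumann series handles $\Lambda(h)$. So the assertions of that proposition on $a$, $b$, $v$ and $F$ remain true.

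The trace of $u_N$ has derivative $\lambda\Lambda^{-1}Lh$ at $h=0$. Hence
$$
a'(0)=\lambda^2\Lambda^{-1}L,\qquad -F'(0)=\mathcal A_{KV}:=\lambda^2\mathcal NL\Lambda^{-1}L .
$$
Both operators are invertible and belong to $\mathrm{Op}^0$. The second is positive for $\langle\cdot,\cdot\rangle$. So for small $t$, the operator $T=1-t\mathcal A_{KV}$ is a strict contraction in that product.

Apply Lemma 3.2(b) with $\phi=\sigma\xi+(s-\frac12)\log(1+\epsilon\xi)$ and small $\epsilon$. This gives $\|T^k\|_{E^s_\sigma\to E^s_\sigma}\le Cq_0^k$ with $q_0<1$, uniformly for small $\sigma$. Redefine $|h|_\sigma$ as the equivalent norm $\sup_kq_0^{-k}\|T^kh\|_{\sigma,s}$. Since $t$ is fixed, the proof of Lemma 4.4 yields
$$
|h_+|_{\sigma-\delta}\le q_0|h|_\sigma+C\delta^{-10}|h|_\sigma^2\qquad\text{if }|h|_\sigma\le c\delta^5.
$$
Take $\delta=\sigma/(4(k+1)^2)$ at step $k$. For small data, induction gives the asserted rate with $q=(1+q_0)/2$.

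For a constant step, the proofs in Section 5 use only the following facts: Proposition 3.3, the Schauder bounds on $a$ and $b$, the invertibility of $a'(0)$, and $a\not\equiv0$ for small $h\neq0$. The last of these follows as in Lemma 4.3. $\square$

## 7 Conclusions and future works

Near a nondegenerate Bernoulli free boundary, the Sobolev gradient method for CCBM converges from analytic shapes. Reaching accuracy $\epsilon$ takes $O(|\log\epsilon|^5)$ iterations, and this order is attained for constant steps. The Kohn–Vogelius method needs $O(|\log\epsilon|)$ iterations. Both iterations are unstable for generic smooth shapes, and both flows can fail to exist.

Our results are local, and they assume that the boundary value problems are solved exactly. Theorem 5.1 concerns the $H^s$ norm and does not exclude convergence in a weaker topology. Natural next questions are the behavior of the iteration in Gevrey classes and the effect of the frequency cutoff imposed by a finite element mesh.

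## A Appendices

### A.1 Proof of Lemma 3.4

*Step 1.* Let $\phi$ be bounded. Then $W$ is an automorphism of $\mathbf V$. In the collar,
$$
\nabla=\nu\,\partial_z+(I+zS)^{-1}\nabla_M,\qquad dx=\mathsf j\,dy\,dz,\qquad \mathsf j=\det(I+zS).
$$
The coefficients are analytic in $y$, uniformly in $z$. Moreover, $W\partial_zW^{-1}=\partial_z-\chi'\phi(D)$ and $|\phi(\xi)|\le\ell_0\xi$. By Lemma 3.2(b),
$$
W^{\pm1}\nabla W^{\mp1}=\nabla+O(\ell_0)\quad\text{as maps }\mathbf V\to L^2 .
$$
The adjoint of $W$ in $L^2(\Omega^*)$ is $W^*=\mathsf j^{-1}W\mathsf j$. Hence $W^*W^{-1}=1+O(\ell_0)$, both on $L^2$ and on $L^2_zH^{-1}$.

Put $\tilde w=Ww$ and test the equation with $W\tilde w$. The boundary term of $\mathfrak a$ is purely imaginary. The preceding identities give
$$
\operatorname{Re}\mathfrak a(w,W\tilde w)\ge\|\nabla\tilde w\|_{L^2}^2-C\ell_0\|\tilde w\|_{H^1}^2\ge c\|\tilde w\|_{H^1}^2
$$
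for small $\ell_0$. They also bound the right-hand side of the tested equation by $C\|\tilde w\|_{H^1}$ times the stated norm of the data. Since $[w]_\phi\le C\|\tilde w\|_{H^1}$, the estimate follows.

*Step 2.* For general $\phi$, apply Step 1 to $\phi_n=\max(-n,\min(\phi,n))$. We have $e^{\chi\phi_n}\le1+e^{\chi\phi}$. Dominated convergence on the right and Fatou's lemma on the left finish the proof. $\square$

### A.2 Proof of Lemma 3.6

In the collar,
$$
\Delta=\partial_z^2-D^2+\kappa_z\partial_z+zQ_z+1 .
$$
Here $\kappa_z$ is analytic in $y$ and $Q_z\in\mathrm{Op}^2$, both uniformly in $z$. Let $g$ be smooth and let $\phi\in\mathrm{Lip}_{\ell_0/2}$ be bounded, with $\ell_0$ decreased if necessary. We use Lemma 3.2(b) and the identity
$$
\int_{-\infty}^0|z|^{2k}e^{2z\xi}\,dz=C_k\,\xi^{-2k-1}.\tag{A.1}
$$

*Step 1.* Let $w\in\mathbf V$ solve $(-\Delta+c_0)w=0$ with $\partial_\nu w=g$. The function $w^0=\theta D^{-1}e^{zD}g$ has the same Neumann data. Put $f^0=(\Delta-c_0)w^0$. By (A.1),
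$$
\|D^{-1}Wf^0\|_{L^2(\mathcal C)}\le C\|e^{\phi(D)}g\|_{-3/2}.
$$
Here the terms containing derivatives of $\theta$ are exponentially small in the frequency. Lemma 3.4, applied to $w^1=w-w^0$, gives
$$
[w^1]_\phi\le C\|e^{\phi(D)}g\|_{-3/2}.\tag{A.2}
$$
By Lemma 3.2(c), the map $g\mapsto w^1|_M$ belongs to $\mathrm{Op}^{-2}$. The choices $c_0=0$ and $c_0=1$ give the first two assertions.

*Step 2.* Let $c_0=0$, and let $q\in\mathbf V$ solve $-\Delta q=w$ with $\partial_\nu q=0$. Testing with harmonic functions shows that $q|_M=\Lambda^{-1}K\Lambda^{-1}g$. Put
$$
q^0=\tfrac12\theta\,(D^{-3}-zD^{-2})e^{zD}g .
$$
Then $\partial_\nu q^0=0$ and $\Delta q^0=-w^0+f^1$. By (A.1),
$$
\|D^{-1}Wf^1\|_{L^2(\mathcal C)}\le C\|e^{\phi(D)}g\|_{-7/2}.
$$
The proof of (A.2) also applies to $\tilde\phi=\phi-2\log(1+\ell_0\xi/4)$. Therefore
$$
\|w^1\|_{L^2(\Omega^*\setminus\mathcal C)}+\|D^{-1}W_\phi w^1\|_{L^2(\mathcal C)}\le C[w^1]_{\tilde\phi}\le C\|e^{\phi(D)}g\|_{-7/2}.
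$$
Since $-\Delta(q-q^0)=w^1+f^1$, Lemma 3.4 gives $[q-q^0]_\phi\le C\|e^{\phi(D)}g\|_{-7/2}$. By Lemma 3.2(c), $\Lambda^{-1}K\Lambda^{-1}-\frac12D^{-3}\in\mathrm{Op}^{-4}$. $\square$
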